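# Sharp Acceleration Bounds for Generalized Metropolis–Hastings Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian assisted Metropolis sampling (HAMS), guided Monte Carlo and underdamped Langevin sampling add a persistent momentum to a reversible Metropolis algorithm, and negate the momentum at each rejection. We determine how much is gained. If the reversible algorithm has relaxation time $\tau$ and rejection probabilities of order $p$, the resulting time scale is $\sqrt\tau+p\tau$. Our upper bound holds for isotropic Gaussian proposals with any nonexpansive mean map, and involves neither the dimension nor derivatives of the target. Our lower bound comes from an inequality for generalized Metropolis–Hastings sampling with arbitrary auxiliary variables. For smooth log-concave targets, the two agree up to logarithms whenever the log acceptance ratio has a single scale. We deduce the minimax warm-start mixing times of these algorithms, up to logarithms, for condition number $\kappa$ and dimension $k\gtrsim\log\kappa$. The rate is $\kappa^{3/4}k^{1/4}$ for a Hessian that is Lipschitz in Frobenius norm. Under Hessian bounds alone it is $\kappa k^{1/2}$, so that momentum gives no worst-case acceleration.

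## 1 Introduction

Markov chain Monte Carlo draws from a density $\pi(x)\propto\exp\{-U(x)\}$ on $\mathbb R^k$ by running a chain that leaves $\pi$ invariant. Metropolis–Hastings sampling builds such a chain from a proposal and a test, and the result is reversible. A reversible chain with short steps moves diffusively: it needs about $j^2$ iterations to travel $j$ step lengths.

A long-standing remedy is a momentum that is only partly refreshed. Examples are guided Monte Carlo (GMC; Horowitz, 1991), the guided walk (Gustafson, 1998), underdamped Langevin sampling (UDL; Bussi and Parrinello, 2007), and HAMS (Song and Tan, 2020). Song and Tan also formulate generalized Metropolis–Hastings sampling, a framework for such constructions.

The hope is to reduce a relaxation time $\tau$ to $\sqrt\tau$, as exact underdamped Langevin dynamics does (Cao, Lu and Wang, 2023). The concern is that each rejection negates the momentum and sends the chain back along its path. Song and Tan design HAMS to be rejection-free for a normal target, and ask for a quantitative account of algorithms with and without this property.

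We show that the two effects combine into the time scale
$$\sqrt\tau+p\,\tau, \tag{1}$$
where $p$ is the size of the rejection probabilities. Thus irreversibility gains a factor $\min(\sqrt\tau,1/p)$. The article makes three contributions.

First, we prove that HAMS-A, UDL and GMC attain (1) with a suitable carryover of momentum (Theorem 1). This is a direct comparison with the underlying reversible chain, with universal constants. It allows many rejections during the mixing time. The main tool is a Bochner inequality for Metropolis kernels.

Second, we bound the mean squared displacement of any chain in which the position moves only through Metropolis tests (Theorem 2). For a given log acceptance ratio with a single scale, no choice of auxiliary variables or refreshment improves on (1) by more than logarithms (Corollaries 1 and 2).

Third, we find the minimax mixing time of these algorithms jointly in the condition number, the dimension and the smoothness of the Hessian (Theorem 3).

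**Notation.** The letter $C$ denotes a large universal constant, which may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the stationary distribution.

The mixing time $t_{\rm mix}(M,\eta)$ is the least $n$ for which the law of the position $x_n$ is within total variation distance $\eta$ of $\pi$, from every initial law with density at most $M$ relative to stationarity. Here $M\ge1$ and $0<\eta<1/2$. We abbreviate $t_{\rm mix}=t_{\rm mix}(4,1/4)$. Upper bounds are for the lazy version $\bar K=(I+K)/2$ of a kernel $K$. Lower bounds hold with or without laziness.

## 2 Related methods

We first put the algorithms in a common form. Fix a map $T:\mathbb R^k\to\mathbb R^k$ and a step size $\epsilon>0$. Let $Q(x^*|x)=\mathcal N(x^*|T(x),\epsilon^2I)$, and define
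$$\Delta(x,x^*)=\log\frac{\pi(x)Q(x^*|x)}{\pi(x^*)Q(x|x^*)},\qquad \alpha=\min(1,e^{-\Delta}). \tag{2}$$
Probabilities involving $\Delta$ refer to $(x,x^*)\sim\pi(x)Q(x^*|x)$. Let $P$ be the reversible Metropolis–Hastings kernel with proposal $Q$. Its Dirichlet form is
$$\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle=\tfrac12\mathbb E\big[\alpha\{\phi(x^*)-\phi(x)\}^2\big].$$

The irreversible versions use the augmented target $\mu=\pi\otimes\mathcal N(0,I)$ and a carryover $c=1-\gamma\in[0,1)$. One iteration from $(x_0,u_0)$ is as follows.

*Metropolis sampling with momentum.*

- Sample $\zeta\sim\mathcal N(0,I)$. Set $w=\sqrt c\,u_0+\sqrt\gamma\,\zeta$ and $z=\sqrt\gamma\,u_0-\sqrt c\,\zeta$.
- Compute $x^*=T(x_0)+\epsilon w$ and $w^*=\{x_0-T(x^*)\}/\epsilon$.
- With probability $\alpha(x_0,x^*)$, set $(x_1,w')=(x^*,w^*)$. Otherwise set $(x_1,w')=(x_0,w)$.
- Set $u_1=-(\sqrt c\,w'+\sqrt\gamma\,z')$, with $z'$ given below, where $\zeta'$ is a new standard normal vector.

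| Rule | $z'$ on acceptance | $z'$ on rejection |
|---|---|---|
| HAMS-A | $z$ | $z$ |
| HAMS-B | $-z$ | $z$ |
| UDL | $\zeta'$ | $z$ |
| GMC | $\zeta'$ | $\zeta'$ |

Denote the transition kernel by $K$. Under $\mu$, the variables $x_0,w,z$ are independent, and $w,z$ are standard normal. Detailed balance for $P$ then makes $(x_0,w,z)$ and $(x_1,w',z')$ exchangeable. Hence $(x_0,u_0)$ and $(x_1,-u_1)$ are exchangeable, which is generalized detailed balance.

The main examples are the gradient proposals
$$T(x)=x-a\nabla U(x),\qquad \epsilon^2=a(2-\omega a),\qquad 0<a\le1,\quad 0\le\omega\le1. \tag{3}$$
For $\omega=1$, the first two rules give Algorithm 2 of Song and Tan (2020) with $b=c(2-a)$. For $\omega=0$, the kernel $P$ is the Metropolis-adjusted Langevin algorithm (MALA), the third rule gives UDL, and the fourth gives the position process of GMC with carryover $c^2$. For $\omega>0$, the proposal (3) is rejection-free when $\pi=\mathcal N(0,\omega^{-1}I)$.

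**Earlier analyses.** Kennedy and Pendleton (2001) studied GMC for Gaussian free fields, approximating acceptance by its average. Their calculation predicts $\kappa^{3/4}k^{1/4}$ iterations in our notation. Bou-Rabee (2026) observed the exponent $3/4$ numerically for logistic regression. Song and Tan (2021) analyzed HAMS for univariate normal targets. Bou-Rabee and Oberdörster (2024) proved mixing bounds for a related adjusted scheme, without acceleration.

Accelerated bounds have recently been proved for a different algorithm, which carries the uniform variable of the Metropolis test from one iteration to the next (Neal, 2020). See Bou-Rabee (2026) and Oberdörster (2026). Their proofs require long stretches without any rejection. For random walk proposals with momentum, Dubail (2026) proved upper bounds using flow Poincaré inequalities and Bochner-type identities, and left a matching lower bound open.

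The term $\sqrt\tau$ in (1) is the familiar limit for lifted chains (Chen, Lovász and Pak, 1999; Eberle and Lörler, 2024). That limit does not reflect the cost of reversals.

Our minimax results concern the family above, not all sampling algorithms. For example, the proximal bouncy particle sampler uses $\kappa^{1/2}k^{1/4}$ queries up to logarithms (Chen, Chewi, Lu and Zhang, 2026).

## 3 Acceleration by momentum

### 3.1 Comparison with the reversible algorithm

We use the following conditions, with $0\le p\le1/2$, $0\le\delta\le1$ and $\tau\ge1$.

- **(A1)** $\mathbb P(|\Delta|>p)\le\delta$.
- **(A2)** $T$ is Lipschitz with constant at most $1+p^2$.
- **(A3)** $\mathrm{Var}_\pi(\phi)\le\tau\{\mathcal E(\phi)+\delta\|\phi\|_\infty^2\}$ for all bounded $\phi$.

Condition (A1) bounds the rejection probability by $p$ outside a small event. Condition (A2) holds for (3) if $0\le\nabla^2U\le I$, and it also allows some negative curvature. Condition (A3) holds if $\tau$ is at least the inverse spectral gap of $P$, but it does not require a spectral gap.

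HAMS-A uses only one noise vector per iteration, and needs one more condition.

- **(A4)** $\gamma\le1/2$, and $T$ is continuously differentiable with $\|\nabla T(x)-I\|\le1$ and $\|\nabla T(x)-\nabla T(y)\|_F\le1/2$ for all $x,y$.

**Theorem 1.** *Suppose that (A1)–(A3) hold. Let $K$ use the UDL or GMC rule, or the HAMS-A rule under (A4). Put*
$$\Lambda=\frac{1+(\gamma+p)^2\tau}{\gamma}.$$
*Then for every $g$ with $\mu(g)=0$ and $|g|\le1$, and every $n\ge0$,*
$$\|\bar K^ng\|^2\le2e^{-n/(C\Lambda)}\|g\|^2+C\delta(\Lambda+\tau^2). \tag{4}$$
*In particular, if $\gamma=(\tau^{-1/2}+p)/3$ and $\delta\le\eta^2/(CM\tau^2)$, then*
$$t_{\rm mix}(M,\eta)\le C(\sqrt\tau+p\tau)\log(2M/\eta). \tag{5}$$

The choice of $\gamma$ has a simple meaning. The momentum should be refreshed at the critical rate $\tau^{-1/2}$ or at the rejection rate, whichever is larger.

### 3.2 A Bochner inequality for Metropolis kernels

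The proof uses the modified norm method of Dolbeault, Mouhot and Schmeiser (2015), with the resolvent shifted by the spectral gap as in Fan, Li and Lu (2026). For diffusions, this method relies on Bochner's inequality, which bounds the Hessian of a function by its image under the generator. A Metropolis kernel does not make functions differentiable, so a substitute is needed.

For bounded $\phi$ and $x^*=T(x)+\epsilon w$, separate the constant and linear terms in the standard normal vector $w$:
$$\phi(x^*)=Q\phi(x)+\ell_\phi(x)^{\rm T}w+h_\phi(x,w),\qquad \ell_\phi(x)=\mathbb E\{w\,\phi(x^*)\mid x\}. \tag{6}$$
The remainder $h_\phi$ plays the role of the Hessian.

**Lemma 1.** *Under (A1)–(A2), every bounded measurable $\phi$ satisfies*
$$\mathbb Eh_\phi^2\lesssim\|(I-P)\phi\|^2+p^2\mathcal E(\phi)+\delta\|\phi\|_\infty^2.$$

The factor $p^2$ is essential. With $p$ in its place, the argument would give only $\sqrt p\,\tau$ in (5).

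The expansion (6) also provides a way to verify (A3).

**Lemma 2.** *Suppose that (A1)–(A2) hold, and that $\mathrm{Var}_\pi(\psi)\le C_\pi\mathbb E_\pi|\nabla\psi|^2$ for Lipschitz $\psi$. Then (A3) holds with $\tau=C(1+C_\pi/\epsilon^2)$.*

## 4 Limits of generalized Metropolis–Hastings sampling

The term $p\tau$ could conceivably be avoided by a different treatment of the momentum. To rule this out, we consider a much larger class of algorithms.

**Metropolis schemes.** Let the state $y$ consist of the position $x$ and arbitrary auxiliary variables, with stationary distribution $\mu$. A *Metropolis scheme* repeats the following steps.

- Draw $y^*$ from a proposal kernel $Q(\mathrm dy^*|y)$, and accept it with probability $\alpha(y,y^*)$ using a new uniform variable. The measure $\alpha(y,y^*)\mu(\mathrm dy)Q(\mathrm dy^*|y)$ must be symmetric.
- Apply any Markov kernel that preserves $\mu$ and leaves $x$ unchanged.

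All four rules of Section 2 are of this form, with $y=(x,w,z)$. So is generalized Metropolis–Hastings sampling, for any symmetry $J$ acting on the auxiliary variables. Indeed, it amounts to a standard test of the proposal $J^{-1}y^*$, followed by the map $J$. The map need not be an involution.

Define the two-way rejection probability
$$r(y,y^*)=\{1-\alpha(y,y^*)\}+\{1-\alpha(y^*,y)\}.$$
For the Metropolis–Hastings rule $\alpha=\min(1,e^{-\Delta})$, where the log ratio $\Delta$ is antisymmetric, we have $r=1-e^{-|\Delta|}$.

**Theorem 2.** *For every stationary Metropolis scheme, every $f\in L^2(\pi)$ and every $n\ge1$,*
$$\mathbb E\{f(x_n)-f(x_0)\}^2\le\mathbb E\left[\frac{4n^2}{2+nr}\,\alpha\,\{f(x^*)-f(x)\}^2\right]. \tag{7}$$

The right side depends only on one stationary proposal and its test. It does not involve the update of the auxiliary variables. A move with two-way rejection probability $r$ can contribute ballistically for $1/r$ iterations, and only diffusively afterwards.

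The proof uses a forward–backward martingale decomposition, a device introduced for reversible processes by Lyons and Zheng (1988). Here both martingales are built from the acceptance indicators, so the chain need not be reversible.

**Consequence for mixing.** Inequality (7) is most restrictive when $\Delta$ is rarely near zero.

**Corollary 1.** *Consider a Metropolis scheme with the Metropolis–Hastings rule and a log-concave target. Let $e$ be a unit vector, and suppose that $\xi=e^{\rm T}(x^*-x)$ satisfies $\mathbb E\exp\{\xi^2/(9\epsilon^2)\}\le2$. Put $\tau_0=\mathrm{Var}_\pi(e^{\rm T}x)/\epsilon^2$. If, for some $p>0$,*
$$\mathbb P(|\Delta|\le t)\le\frac tp+\frac1{1+p^2\tau_0}\qquad\text{for all }t>0, \tag{8}$$
*then*
$$t_{\rm mix}\gtrsim\sqrt{\tau_0}+\frac{p\,\tau_0}{\log^2(2+p^2\tau_0)}.$$

The persistent uniform of Neal (2020) avoids the second term. It makes the test deterministic on an enlarged space, so that $r=0$ for every accepted move.

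## 5 Log-concave targets

We say that a Metropolis scheme is *based on* $(T,\epsilon)$ if, at stationarity, its current and proposed positions have law $\pi(x)Q(x^*|x)$ and its acceptance probability is (2). This includes $P$ and all four rules with any carryover.

### 5.1 Matching bounds for a given target

**Corollary 2.** *Let $0\le\nabla^2U\le I$ and $T(x)=x-a\nabla U(x)$, with $0\le a\le\min(1,\epsilon)$. Put $\tau_0=\|\mathrm{Var}_\pi(x)\|/\epsilon^2$, and assume $\tau_0\ge1$. Suppose that, for some $p>0$ and $L\ge1$ with $Lp\le1/2$,*
$$\mathbb P(|\Delta|\le t)\le t/p\quad\text{for all }t>0,\qquad \mathbb P(|\Delta|>Lp)\le\{C\tau_0\log(2k)\}^{-2}.$$

1. *The reversible algorithm satisfies $\tau_0\lesssim t_{\rm mix}\lesssim\tau_0\log(2k)$.*
2. *With a suitable carryover, the algorithms of Theorem 1 satisfy $t_{\rm mix}\lesssim(\sqrt{\tau_0}+p\tau_0)L\log(2k)$.*
3. *Every Metropolis scheme based on $(T,\epsilon)$ satisfies $t_{\rm mix}\gtrsim(\sqrt{\tau_0}+p\tau_0)/\log^2(2+\tau_0)$.*

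The hypothesis says that $|\Delta|$ has the single scale $p$. The factor $L$ is logarithmic when $\Delta/p$ has exponential tails.

This result bears on tuning. If $p$ is held at constant order, as when a fixed acceptance rate is targeted, then the chain remains diffusive up to logarithms, whatever the carryover. The full square-root gain requires $p$ to be about $\tau_0^{-1/2}$ or smaller.

### 5.2 Minimax mixing times

For $\rho\in[0,\infty]$, let $\mathcal U(\kappa,\rho)$ be the class of $U\in C^3(\mathbb R^k)$ with $\kappa^{-1}I\le\nabla^2U\le I$ and
$$\|\nabla^2U(x)-\nabla^2U(y)\|_F\le\rho|x-y|. \tag{9}$$
For $\rho=\infty$, condition (9) is void. The next lemma gives the size of $\Delta$.

**Lemma 3.** *Consider the proposal (3), with $\|\nabla^2U\|\le1$. Let $L\ge1$.*

1. *If $\|\nabla^2U-\omega I\|_F\le F$ everywhere and $C\epsilon^2F\le1$, then $\mathbb P(|\Delta|>C\epsilon^2FL)\le e^{-L}$.*
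2. *If $U\in C^3$ satisfies (9) and $\epsilon^2\sqrt k\le1$, then $\mathbb P\{|\Delta|>C(1+\rho)\epsilon^3\sqrt k\,L^C\}\le e^{-L}$.*

For $\omega=0$, related estimates appear in Wu, Schmidler and Chen (2022) and Chen, Gatmiry and Jiang (2023). We follow their idea of comparing with the stationary Hamiltonian flow.

**Theorem 3.** *Let $\kappa\ge2$, and put*
$$n^*=\min\big\{(1+\rho)^{1/2}\kappa^{3/4}k^{1/4},\ \kappa k^{1/2}\big\}.$$

1. *Given $(\kappa,\rho,k,\omega,M,\eta)$, one can choose $a$ and $\gamma$ so that the HAMS-A, UDL and GMC rules with proposal (3) satisfy*
$$t_{\rm mix}(M,\eta)\le Cn^*\log^C(\kappa kM/\eta)\qquad\text{for all }U\in\mathcal U(\kappa,\rho).$$
2. *Suppose that $k\ge C\log\kappa$. For every $(a,\omega)$ in (3), there is $U\in\mathcal U(\kappa,\rho)$ for which every Metropolis scheme based on (3) satisfies*
$$t_{\rm mix}\ge n^*/\{C\log^2(\kappa k)\}.$$

In part 1, strong convexity can be weakened to $\nabla^2U\ge-\kappa^{-1}I$ and $C_\pi\le\kappa$.

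**Role of smoothness.** For $\rho\lesssim1$, the theorem proves the rate $\kappa^{3/4}k^{1/4}$ predicted by Kennedy and Pendleton, and extends it to non-Gaussian targets. For $\rho=\infty$, the rate $\kappa k^{1/2}$ equals the minimax rate of MALA (Wu, Schmidler and Chen, 2022).

**Role of the uniform variable.** With persistent uniforms, Oberdörster (2026) obtains $(\kappa^{1/2}+\rho^{1/2}\kappa^{3/4})k^{1/4}$ up to logarithms. Part 1 shows that ordinary independent uniforms achieve this bound when $\rho\gtrsim1$, even without strong convexity. Part 2 shows that they lose a factor $\kappa^{1/4}$ on normal targets.

**Role of the rejection-free property.** Let $U\in\mathcal U(\kappa,\infty)$ satisfy $\|\nabla^2U-I\|_F\le F$. The proof shows that HAMS-A with $\omega=1$ mixes in $\kappa(1+F)$ iterations, up to logarithms that do not involve $k$. With $\omega=0$, every scheme needs order $k^{1/4}/\log^2k$ iterations even for $\mathcal N(0,I)$.

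**Random walk proposals.** For $T(x)=x$ and $k\ge3$, the proof gives a normal target on which every scheme needs order $\kappa\sqrt k/\{\epsilon\log^2(\kappa k)\}$ iterations. Hence the upper bound $\kappa\sqrt k/\epsilon$ of Dubail (2026) is sharp up to logarithms.

## 6 Conclusion

Generalized reversibility and a low rejection rate produce acceleration only together. The time scale $\sqrt\tau+p\tau$ is attained by HAMS-A, UDL and GMC, and a different update of the auxiliary variables cannot improve it beyond logarithms. Further gains must come from changing the proposal or the test.

Several questions remain. Our upper bounds assume a warm start and a lazy chain, and they do not cover HAMS-B. We have not determined the exact logarithmic factors. It would also be useful to extend Lemma 1 to proposals whose variance depends on the position.

---

# Supplementary Material

We use twice the elementary bound
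$$|\log\det(I+B)-\mathrm{tr}\,B|\le\|B\|_F^2\qquad\text{for }\|B\|_F\le1/2, \tag{S1}$$
which follows from the power series of the logarithm.

## I Proofs for Section 3

### I.1 Preliminaries

A star on a function denotes evaluation at $x^*$. A subscript $x$ denotes conditioning on $x$.

Exchanging $x$ and $x^*$ multiplies their joint density by $e^{-\Delta}$. The event $\{|\Delta|\le p\}$ is symmetric, and $|e^{-\Delta}-1|\le2p$ on it. Hence (A1) gives, for bounded $\Xi$,
$$|\mathbb E\,\Xi(x^*,x)-\mathbb E\,\Xi(x,x^*)|\le2p\,\mathbb E|\Xi(x,x^*)|+2\delta\|\Xi\|_\infty. \tag{S2}$$

By homogeneity, assume $|\phi|\le1$ in Sections I.1–I.4. Put
$$\psi=Q\phi,\qquad d=\psi-\phi,\qquad N=|\ell_\phi|\le1,\qquad \mathcal A=I-P.$$
The terms of (6) are orthogonal given $x$, and $\alpha\ge1-p\ge1/2$ when $|\Delta|\le p$. Therefore
$$\mathcal E_Q:=\mathbb E(\phi^*-\phi)^2=\|d\|^2+\|N\|^2+\mathbb Eh_\phi^2\le4\mathcal E(\phi)+4\delta, \tag{S3}$$
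$$\mathbb E\{(1-\alpha)^j(\phi^*-\phi)^2\}\le p^j\mathcal E_Q+4\delta,\qquad j=1,2. \tag{S4}$$
Since $d+\mathcal A\phi=\mathbb E_x\{(1-\alpha)(\phi^*-\phi)\}$, it follows that
$$\|d\|^2\lesssim\|\mathcal A\phi\|^2+p^2\mathcal E(\phi)+\delta. \tag{S5}$$

The function $y\mapsto\mathbb E\phi(y+\epsilon w)$ is smooth with bounded gradient. At $y=T(x)$, this gradient equals $\ell_\phi(x)/\epsilon$. Thus (A2) shows that $\psi$ is Lipschitz and
$$\epsilon|\nabla\psi|\le\theta N\quad\text{almost everywhere},\qquad\theta=1+p^2. \tag{S6}$$

### I.2 Proof of Lemma 1

For a Lipschitz function $f$ of $w\sim\mathcal N(0,I)$,
$$\mathrm{Var}(f)\le\tfrac12|\mathbb E\nabla f|^2+\tfrac12\mathbb E|\nabla f|^2.$$
Indeed, in the Hermite expansion the right side gives weight 1 to degree one, and weight $j/2\ge1$ to each degree $j\ge2$.

Apply this to $f(w)=\psi(T(x)+\epsilon w)$, for which $\mathbb E\nabla f=\ell_\psi(x)$. Put $l=|\ell_\psi(x)|$. By (S6), $|\nabla f|\le\theta N^*$, and so $l\le\theta\mathbb E_xN^*$. The last inequality implies $\mathbb E_x(\theta N^*-l)^2\le\theta^2\mathbb E_xN^{*2}-l^2$. Hence
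$$\mathrm{Var}_x(\psi^*)\le\theta^2\mathbb E_xN^{*2}-\tfrac12\mathbb E_x(\theta N^*-l)^2.$$

Next, $(l-N)^2\le|\ell_d|^2\le\mathrm{Var}_x(d^*)$, and
$$(N^*-N)^2\le3(\theta N^*-l)^2+3(l-N)^2+3p^4N^{*2}.$$
Combining these bounds and integrating over $x$ gives
$$\mathbb E\,\mathrm{Var}_x(\psi^*)\le(1+3p^2)\mathbb EN^{*2}-\tfrac16\mathbb E(N^*-N)^2+\tfrac12\mathbb E\,\mathrm{Var}_x(d^*). \tag{S7}$$

The negative term in (S7) lets us replace $\mathbb EN^{*2}$ by $\mathbb EN^2$ at a cost of order $p^2$. Taking $\Xi=N^2$ in (S2) gives $\mathbb EN^{*2}\le2\mathcal E_Q+2\delta$. Taking $\Xi=N^2-N^{*2}$ gives
$$\mathbb E(N^{*2}-N^2)\le p\,\mathbb E\{|N^*-N|(N^*+N)\}+\delta\le\tfrac16\mathbb E(N^*-N)^2+C(p^2\mathcal E_Q+\delta).$$
Thus (S7) becomes
$$\mathbb E\,\mathrm{Var}_x(\psi^*)\le\mathbb EN^2+\tfrac12\mathbb E\,\mathrm{Var}_x(d^*)+C(p^2\mathcal E_Q+\delta).$$

On the other hand, $\psi=\phi+d$ and (6) give
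$$\mathrm{Var}_x(\psi^*)=N^2+\mathbb E_xh_\phi^2+2\,\mathrm{Cov}_x(\phi^*,d^*)+\mathrm{Var}_x(d^*).$$
Comparing the last two displays,
$$\mathbb Eh_\phi^2\le-2\,\mathbb E\,\mathrm{Cov}_x(\phi^*,d^*)+C(p^2\mathcal E_Q+\delta). \tag{S8}$$

It remains to bound $\mathbb E\,\mathrm{Cov}_x(\phi^*,d^*)=\mathbb E\{(\phi^*-\phi)d^*\}-\mathbb E(dd^*)$. The function $\Xi=(\phi-\phi^*)d$ has mean $-\|d\|^2$, so (S2) gives
$$|\mathbb E\{(\phi^*-\phi)d^*\}|\le\|d\|^2+2p\,\mathcal E_Q^{1/2}\|d\|+8\delta.$$
Taking $\Xi=d^2$ in (S2) gives $|\mathbb E(dd^*)|\lesssim\|d\|^2+\delta$. Hence (S8) yields $\mathbb Eh_\phi^2\lesssim\|d\|^2+p^2\mathcal E_Q+\delta$. The lemma follows from (S3) and (S5). ∎

### I.3 Proof of Lemma 2

By (S6),
$$\mathrm{Var}_\pi(\phi)\le2\,\mathrm{Var}_\pi(\psi)+2\|d\|^2\le2\theta^2C_\pi\epsilon^{-2}\|N\|^2+2\|d\|^2.$$
Now apply (S3). ∎

### I.4 Two lemmas on the irreversible kernel

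Let $Y_t=(x_t,u_t)$ be the stationary chain with kernel $K$. Let $\Pi$ denote averaging over the momentum. Define
$$\mathcal V(g,g')=\langle g,g'\rangle-\langle Kg,Kg'\rangle=\mathbb E\,\mathrm{Cov}\{g(Y_1),g'(Y_1)\mid Y_0\},$$
$$\mathcal D(g)=\mathbb E\{g(Y_1)-g(Y_0)\}^2=\mathcal V(g,g)+\|Kg-g\|^2.$$
For a function $\phi$ of the position, write $K\phi-\phi=b_\phi^++b_\phi^-$, where $b_\phi^+$ is even in $u$ and $b_\phi^-$ is odd. Then
$$\Pi b_\phi^+=-\mathcal A\phi,\qquad\Pi b_\phi^-=0,\qquad\|b_\phi^-\|^2\le\|K\phi-\phi\|^2\le2\mathcal E(\phi). \tag{S9}$$

**Lemma S1.** *Under (A1)–(A2),*
$$\|b_\phi^+\|^2\lesssim\|\mathcal A\phi\|^2+p^2\mathcal E(\phi)+\delta\|\phi\|_\infty^2,$$
$$\mathcal V(\phi,\phi)\lesssim\|\mathcal A\phi\|^2+(\gamma+p)\mathcal E(\phi)+\delta\|\phi\|_\infty^2.$$

*Proof.* Let $B$ be the acceptance indicator. By (6),
$$\phi(x_1)-\phi(x_0)=d+\sqrt c\,\ell_\phi^{\rm T}u_0+\sqrt\gamma\,\ell_\phi^{\rm T}\zeta+h_\phi-(1-B)(\phi^*-\phi).$$
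Take the expectation given $Y_0$. The second term is odd in $u_0$, the third vanishes, and $B$ may be replaced by $\alpha$. The first bound then follows from (S5), Lemma 1, and (S4) with $j=2$.

For the conditional variance, the first two terms are functions of $Y_0$. The other three have second moments at most $\gamma\mathcal E_Q$, $\mathbb Eh_\phi^2$ and $p\mathcal E_Q+4\delta$. Apply (S3) and Lemma 1. ∎

**Lemma S2.** *Under the conditions of Theorem 1, if $|g|\le1$ then*
$$\|g-\Pi g\|^2\lesssim\{\mathcal D(g)+\delta\}/\gamma.$$

*Proof.* Let $\tilde Y_2$ be the state after two iterations with both proposals accepted unconditionally. We first show that its laws from $(x_0,u_0)$ and $(x_0,u_0+e)$ are within total variation distance $1/2$ whenever $|e|\le\sqrt\gamma/5$.

For the UDL and GMC rules, $\tilde Y_2$ depends on $u_0$ only through $w\sim\mathcal N(\sqrt c\,u_0,\gamma I)$. The distance is therefore at most $|e|/(2\sqrt\gamma)$.

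For HAMS-A we use a change of variables, in the manner of the one-shot coupling of Bou-Rabee and Eberle (2023). Put $S(x)=x+T(x)$. Accepted iterations satisfy
$$x_{t+1}=T(x_t)+\epsilon\sqrt c\,u_t+\epsilon\sqrt\gamma\,\zeta_t,\qquad u_{t+1}=-u_t+\sqrt c\,\{S(x_{t+1})-S(x_t)\}/\epsilon.$$
By (A4), $\|\nabla S-2I\|\le1$. So $S$ is a diffeomorphism with a 1-Lipschitz inverse. Define
$$\Theta(x)=S^{-1}\{S(x)+\epsilon e/(2\sqrt c)\}.$$
Then $|\Theta(x)-x|\le\epsilon|e|$. Also
$$\nabla\Theta(x)-I=\nabla S(\Theta(x))^{-1}\{\nabla T(x)-\nabla T(\Theta(x))\}$$
has Frobenius norm at most $1/2$.

Mark the path from $(x_0,u_0+e)$ by hats. If $\hat x_1=\Theta(x_1)$ and $\hat x_2=x_2$, then $\hat u_1=u_1-e/2$ and $\hat u_2=u_2$. It thus suffices to compare the law of $(\Theta(x_1),x_2)$ with that of $(\hat x_1,\hat x_2)$. We bound their relative entropy by the chain rule.

Standardizing $\hat x_1$ turns $\Theta(x_1)$ into $\zeta_0+q(\zeta_0)$, where $|q|\le2|e|/\sqrt\gamma$ and $\|\nabla q\|_F\le1/2$. By Gaussian integration by parts and (S1), the first components contribute
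$$\mathbb E\{\zeta_0^{\rm T}q+|q|^2/2-\log\det(I+\nabla q)\}\le2|e|^2/\gamma+1/4.$$
Given equal first components, the second components are normal with variance $\epsilon^2\gamma I$, and their means differ by at most $5\epsilon|e|/2$. They contribute at most $4|e|^2/\gamma$. The total is at most $1/2$, and Pinsker's inequality proves the claim.

We now use a standard consequence of Gaussian isoperimetry and Cheeger's inequality (see Andrieu, Lee, Power and Wang, 2024). If a kernel is reversible for $\mathcal N(0,I)$, and its rows at any two points within distance $s\le1$ differ by at most $1/2$ in total variation, then its spectral gap is at least $s^2/C$.

Fix $x_0$, and apply this to the kernel that draws $\tilde Y_2$ given $u_0$ and then redraws $u_0$ given $\tilde Y_2$. Its Dirichlet form at $g(x_0,\cdot)$ is the mean conditional variance of $g(Y_0)$ given $(x_0,\tilde Y_2)$. Integrating over $x_0$ gives
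$$\|g-\Pi g\|^2\lesssim\gamma^{-1}\,\mathbb E\{g(\tilde Y_2)-g(Y_0)\}^2. \tag{S10}$$

Finally, let $\Delta_0,\Delta_1$ be the log ratios of the two forced moves. We have $\mathbb P(|\Delta_0|>p)\le\delta$. On $\{|\Delta_0|\le p\}$, the true chain accepts the first move with probability at least $1/2$. Since the true chain is stationary, $\mathbb P(|\Delta_0|\le p,|\Delta_1|>p)\le2\delta$.

On the remaining event, the true chain accepts both moves with probability at least $1/4$. Hence
$$\mathbb E\{g(\tilde Y_2)-g(Y_0)\}^2\le4\,\mathbb E\{g(Y_2)-g(Y_0)\}^2+12\delta\le16\mathcal D(g)+12\delta.$$
Together with (S10), this proves the lemma. ∎

### I.5 Proof of Theorem 1

**The correction term.** Let $\mathcal R=(\tau^{-1}+\mathcal A)^{-1}$. The Neumann series and the spectral theorem give
$$\|\mathcal RG\|_\infty\le\tau\|G\|_\infty,\qquad\|\mathcal A\mathcal RG\|\le\|G\|,\qquad\mathcal E(\mathcal RG)\le\tau\|G\|^2/4. \tag{S11}$$
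Define the bilinear form $\Gamma(g,g')=\langle b^-_{\mathcal R\Pi g},g'\rangle$. By (S9) and (S11),
$$|\Gamma(g,g)|\le\sqrt\tau\,\|g\|^2. \tag{S12}$$

Fix $g$ with $\mu(g)=0$ and $|g|\le1$. Put
$$f=Kg,\qquad\bar g=(g+f)/2,\qquad G=\Pi\bar g,\qquad\phi=\mathcal RG,\qquad\mathcal D=\mathcal D(g).$$
Since $\|f-g\|^2\le\mathcal D$, Lemma S2 gives
$$\|g-\Pi g\|^2+\|\bar g-G\|^2+\|g-G\|^2\lesssim(\mathcal D+\delta)/\gamma. \tag{S13}$$

**Its increase in one iteration.** Generalized detailed balance shows that the adjoint $K^\dagger$ satisfies $K^\dagger\phi-\phi=b_\phi^+-b_\phi^-$. Therefore
$$\mathcal V(\phi,g)=-\langle K^\dagger\phi-\phi,g\rangle-\langle K\phi-\phi,f\rangle=-2\langle b_\phi^+,\bar g\rangle-\langle b_\phi^-,f-g\rangle.$$
By bilinearity, $\Gamma(\bar g,\bar g)-\Gamma(g,g)=\frac12\Gamma(\bar g,f-g)+\frac12\Gamma(f-g,g)$. Using the preceding identity and (S9),
$$\Gamma(\bar g,\bar g)-\Gamma(g,g)=\langle\mathcal A\phi,G\rangle-\langle b_\phi^+,\bar g-G\rangle-\tfrac12\mathcal V(\phi,g)+\tfrac12\Gamma(f-g,g). \tag{S14}$$

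The first term on the right equals $\tau^{-1}\mathcal E(\phi)+\|\mathcal A\phi\|^2$. The function $\phi$ has mean zero and $|\phi|\le\tau$. So (A3) gives
$$\|G\|^2\le2\tau^{-2}\|\phi\|^2+2\|\mathcal A\phi\|^2\le2\langle\mathcal A\phi,G\rangle+2\delta\tau.$$
Consequently
$$\langle\mathcal A\phi,G\rangle\ge\tfrac14\|g\|^2-\tfrac12\|g-G\|^2-\delta\tau.$$

For the second and third terms, Lemma S1 and (S11) give
$$\gamma^{-1}\|b_\phi^+\|^2+\mathcal V(\phi,\phi)\lesssim\Lambda(\|g\|^2+\delta\tau^2).$$

For the fourth term, let $\chi=\mathcal R\Pi(f-g)$. Then
$$\mathcal E(\chi)\le\langle\chi,f-g\rangle=\mathbb E[\{\chi(x_0)-\chi(x_1)\}g(Y_1)]\le\{2\mathcal E(\chi)\}^{1/2}\|g\|.$$
By (S9), this gives $\|b_\chi^-\|\le2\|g\|$ and $|\Gamma(f-g,g)|\le2\|g\|\,\|g-\Pi g\|$.

Now use the Cauchy–Schwarz inequality, (S13), $\mathcal V(g,g)\le\mathcal D$ and $\gamma^{-1}\le\Lambda$. Each of the last three terms of (S14) is bounded in absolute value by
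$$C\{\Lambda(\mathcal D+\delta)(\|g\|^2+\delta\tau^2)\}^{1/2}.$$
Young's inequality then gives a universal $C_1\ge1$ such that
$$\Gamma(\bar g,\bar g)-\Gamma(g,g)\ge\tfrac18\|g\|^2-C_1\Lambda\mathcal D-C\delta(\Lambda+\tau^2). \tag{S15}$$

**Contraction.** Put $s=1/(4C_1\Lambda)$ and $\mathcal L(g)=\|g\|^2-s\Gamma(g,g)$. Since $\Lambda\ge2\sqrt\tau$, (S12) gives $\frac78\|g\|^2\le\mathcal L(g)\le\frac98\|g\|^2$. Moreover,
$$\|g\|^2-\|\bar g\|^2=\tfrac12\mathcal V(g,g)+\tfrac14\|f-g\|^2\ge\mathcal D/4.$$
Combining this with (S15) yields
$$\mathcal L(\bar Kg)\le(1-s/9)\mathcal L(g)+Cs\,\delta(\Lambda+\tau^2).$$
The kernel $\bar K$ preserves the conditions on $g$, so iteration proves (4).

For $\gamma=(\tau^{-1/2}+p)/3$, we have $\Lambda\le9(\sqrt\tau+p\tau)\lesssim\tau^2$. Let $g$ be the centered indicator of an event. From an initial density bounded by $M$, the error in the probability of that event at time $n$ is at most $\sqrt M\|\bar K^ng\|$. Thus (4) implies (5). ∎

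## II Proofs for Section 4

### II.1 Proof of Theorem 2

At iteration $t$, let $Z_t=(y_t,y_t^*,B_t)$ consist of the state, the proposal and the acceptance indicator. Define the reversed triple
$$Z_t'=\begin{cases}(y_t^*,y_t,1),&B_t=1,\\ (y_t,y_t^*,0),&B_t=0.\end{cases}$$
Its first entry $y_t'$ is the state just after the test. The symmetry condition says exactly that $Z_t'$ and $Z_t$ have the same law.

Put $\xi=f(x^*)-f(x)$, and define
$$m(y,y^*,B)=\frac{n\,\xi}{2+nr}\,\{B-\alpha(y,y^*)\}.$$
The variables $m(Z_t)$ are martingale differences, and hence are orthogonal.

The variables $m(Z_t')$ are also orthogonal. Indeed, $\mathbb E\{m(Z_t')\mid y_t'\}=0$ by equality in law. Given $y_t'$, all later iterations are independent of $Z_t'$.

By symmetry, the common second moment is
$$\mathbb Em^2=\mathbb E\frac{n^2\xi^2\,\alpha(1-\alpha)}{(2+nr)^2}=\frac12\,\mathbb E\frac{n^2r\,\alpha\xi^2}{(2+nr)^2}.$$

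Under exchange of $y$ and $y^*$, the increment $\xi$ changes sign and $r$ is unchanged. Therefore
$$m(Z_t)-m(Z_t')=B_t\,\xi_t\,\frac{nr_t}{2+nr_t}.$$
The position changes only at accepted tests, so
$$f(x_n)-f(x_0)=\sum_{t<n}B_t\xi_t=\Big\{\sum_{t<n}m(Z_t)-\sum_{t<n}m(Z_t')\Big\}+\sum_{t<n}\frac{2B_t\xi_t}{2+nr_t}.$$
The term in braces has second moment at most $4n\,\mathbb Em^2$. By stationarity, the last sum has second moment at most $4n^2\,\mathbb E\{\alpha\xi^2/(2+nr)^2\}$. Hence
$$\mathbb E\{f(x_n)-f(x_0)\}^2\le\mathbb E\frac{(4n^3r+8n^2)\,\alpha\xi^2}{(2+nr)^2},$$
which is (7).

The bound increases with $n$. It therefore also holds for the lazy chain, by conditioning on the number of iterations actually performed. ∎

### II.2 Proof of Corollary 1

Let $f(x)=e^{\rm T}x$, with variance $\sigma^2=\epsilon^2\tau_0$. Its distribution is log-concave, so its density is at most $1/\sigma$ (Lovász and Vempala, 2007). Thus its median exceeds its lower quartile by at least $\sigma/4$.

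Let $n=t_{\rm mix}$, which we may assume finite. Start the chain from $\mu$ conditioned on $f$ lying below its lower quartile. Then $f(x_n)$ exceeds the median with probability at least $1/4$. Consequently the stationary chain satisfies
$$\mathbb E\{f(x_n)-f(x_0)\}^2\ge\sigma^2/256. \tag{S16}$$

Put $W=2\alpha/(2+nr)\le1$ and $\bar W=\mathbb EW$. Jensen's inequality under the weights $W/\bar W$ gives
$$\exp\left\{\frac{\mathbb E(W\xi^2)}{9\epsilon^2\bar W}\right\}\le\frac2{\bar W}.$$
Together with (7) and (S16), this implies
$$\tau_0\lesssim n^2\,\bar W\{1+\log(1/\bar W)\}. \tag{S17}$$
The function of $\bar W$ on the right increases on $(0,1]$ and is at most 1. In particular, $n\gtrsim\sqrt{\tau_0}$.

For the second term of the bound, we may assume $n\le p\tau_0$. By symmetry, the events $\{\Delta<0\}$ and $\{\Delta>0\}$ contribute equally to $\bar W$. Using $e^t\{2+n(1-e^{-t})\}\ge2+nt$ and then (8),
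$$\bar W\le2\,\mathbb E\frac2{2+n|\Delta|}\le\frac2p\int_0^p\frac{2\,\mathrm dt}{2+nt}+\frac2{1+p^2\tau_0}\lesssim\frac{\log(2+np)}{1+np}.$$
Now (S17) gives $\tau_0\lesssim(n/p)\log^2(2+np)\le(n/p)\log^2(2+p^2\tau_0)$. ∎

## III Proofs for Section 5

If $\nabla^2U\le I$, then $U(x+b)\le U(x)+b^{\rm T}\nabla U(x)+|b|^2/2$. Since $\mathbb E_\pi e^{U(x)-U(x+b)}=1$, we obtain
$$\mathbb E_\pi\exp\{-b^{\rm T}\nabla U(x)\}\le\exp(|b|^2/2). \tag{S18}$$
For $T(x)=x-a\nabla U(x)$ with $0\le a\le\epsilon$, the increment $\xi=e^{\rm T}(x^*-x)$ therefore satisfies $\mathbb E\exp(t\xi)\le\exp(t^2\epsilon^2)$. This implies the moment condition of Corollary 1.

Under (3), we have $a\le\epsilon$ and $a\le\epsilon^2\le2a$. Put $\beta=a/\epsilon$, so that $\beta\asymp\epsilon$, and write $g_x=\nabla U(x)$. Expanding (2) gives
$$\Delta(x,y)=\Delta^\circ(x,y)+\tfrac12\beta^2(g_x+g_y)^{\rm T}\{g_y-g_x-\omega(y-x)\}, \tag{S19}$$
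where $\Delta^\circ(x,y)=U(y)-U(x)-\frac12(y-x)^{\rm T}(g_x+g_y)$. If $\|\nabla^2U\|\le1$, differentiation gives
$$\nabla_y\Delta=\tfrac12\{g_y-g_x-\nabla^2U(y)(y-x)\}+O\{\epsilon^2(|g_x|+|g_y|+|y-x|)\}. \tag{S20}$$

### III.1 Proof of Corollary 2

Every log-concave distribution satisfies $C_\pi\le C\log(2k)\|\mathrm{Var}_\pi(x)\|$ (Klartag, 2023). The map $T$ is nonexpansive. By Lemma 2, (A1)–(A3) hold with $Lp$ in place of $p$ and $\tau=C\tau_0\log(2k)$. Part 2 follows from (5).

Part 3 is Corollary 1, with $e$ a leading eigenvector of $\mathrm{Var}_\pi(x)$.

The upper bound in part 1 follows from (4) for the GMC rule with $\gamma=1$, whose position process has kernel $P$. For the lower bound, reversibility and $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$ give $\mathbb E\{e^{\rm T}(x_n-x_0)\}^2\le n\mathbb E\xi^2\lesssim n\epsilon^2$. Compare this with (S16). ∎

### III.2 Proof of Lemma 3

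Let $H(x,v)=U(x)+|v|^2/2$. Let $(x_t,v_t)=\Phi_t(x,w)$ be the Hamiltonian flow started from $(x,w)\sim\mu$. It preserves $H$, volume and $\mu$.

The map $\Psi(x,w)=(x^*,-w^*)$ is a composition of three shears. So it preserves volume, and $\Delta=H\circ\Psi-H$.

Let $\mathsf s(t)=\sin(\sqrt\omega\,t)/\sqrt\omega$, with $\mathsf s(t)=t$ for $\omega=0$. By (3), there is $h\asymp\epsilon$ such that
$$\mathsf s(h)=\epsilon,\qquad\int_0^h\mathsf s(t)\,\mathrm dt=a,\qquad\mathsf s'(h)=1-\omega a.$$
Put $V(x)=U(x)-\omega|x|^2/2$ and $D_t=\nabla V(x_t)-\nabla V(x)$. Variation of constants gives
$$\begin{aligned}x^*-x_h&=\int_0^h\mathsf s(h-t)D_t\,\mathrm dt,\\ -w^*-v_h&=\int_0^h\mathsf s'(h-t)D_t\,\mathrm dt-\beta\{\nabla V(x^*)-\nabla V(x)\}.\end{aligned} \tag{S21}$$

Let $F$ bound $\|\nabla^2V\|_F$, and write $\|\cdot\|_q$ for the $L^q$ norm, $q\ge2$. Since $D_t=\int_0^t\nabla^2V(x_s)v_s\,\mathrm ds$, stationarity gives $\|D_t\|_q\lesssim hF\sqrt q$. As $\nabla V$ is 2-Lipschitz, it follows that
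$$\|x^*-x_h\|_q\lesssim h^3F\sqrt q,\qquad\|w^*+v_h\|_q\lesssim h^2F\sqrt q. \tag{S22}$$

**Part 1.** If $F=0$, then $\Delta=0$. Otherwise write $\Psi\circ\Phi_{-h}(y)=y+E(y)$. For $y=\Phi_h(x,w)\sim\mu$, we have $\Delta=H(y+E)-H(y)$.

Use the coordinates $(x/h,v)$ to compute Jacobians. In these coordinates, $\Psi$ and the maps $\Phi_t$, $|t|\le h$, have Jacobians of operator norm at most $C$. Hence the Jacobians of $D_t$ and of $\nabla V(x^*)-\nabla V(x)$ have Frobenius norm at most $ChF$. By (S21),
$$\|\nabla E\|_F\le\lambda:=C\epsilon^2F\le1/2.$$
Since $\det(I+\nabla E)=1$, (S1) gives $|\mathrm{tr}\,\nabla E|\le\lambda^2$.

For $t=\pm1/(2\lambda)$, the map $y\mapsto y+tE(y)$ is a diffeomorphism. By (S1), its Jacobian determinant is at least $e^{-1/2}$. Changing variables and using $\|\nabla^2H\|\le1$,
$$\mathbb E\exp\{-t\,\nabla H^{\rm T}E-t^2|E|^2/2\}\le\mathbb E\exp\{H(y)-H(y+tE)\}\le e^{1/2}.$$
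Apply Markov's inequality for both signs of $t$. With probability at least $1-e^{-L}/2$,
$$|\nabla H^{\rm T}E|\le2\lambda(L+2)+|E|^2/(4\lambda).$$
By (S22), $|E|^2\lesssim\lambda^2L$ with probability at least $1-e^{-L}/2$. Since $|\Delta|\le|\nabla H^{\rm T}E|+|E|^2/2$, part 1 follows.

**Part 2.** Write $X=O_*(b)$ if $\|X\|_q\le Cq^Cb$ for all $q\ge2$. Such bounds can be added, multiplied and integrated in time, by the inequalities of Minkowski and Hölder. With $\bar\rho=1+\rho$, it suffices to prove $\Delta=O_*(\bar\rho h^3\sqrt k)$. We use $h^2\sqrt k\lesssim1$ throughout.

Let $\mathcal T=\nabla^3U(x)$. By (9), the matrix $\mathcal T[e]$ has Frobenius norm at most $\rho|e|$. Hence $\|\mathcal T\|_F\le\rho\sqrt k$, and the vector $\mathrm{tr}\,\mathcal T=(\sum_j\mathcal T_{ijj})_i$ has length at most $\rho\sqrt k$. For standard normal $v$,
$$\mathbb E|\mathcal T[v,v]|^2=|\mathrm{tr}\,\mathcal T|^2+2\|\mathcal T\|_F^2,\qquad\mathbb E\,\mathcal T[v,v,v]^2=9|\mathrm{tr}\,\mathcal T|^2+6\|\mathcal T\|_F^2.$$
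By Gaussian hypercontractivity, both polynomials are $O_*(\rho\sqrt k)$.

Put $g_t=\nabla U(x_t)$, so that $\dot g_t=\nabla^2U(x_t)v_t$. Stationarity and (S18) show that $v_t$, $g_t$, $\dot g_t$, $g_t^{\rm T}v_t$ and $g_t^{\rm T}\dot g_t$ are all $O_*(\sqrt k)$. For the last two, condition on $x_t$. Moreover,
$$\ddot g_t=\mathcal T[v_t,v_t]-\nabla^2U\,g_t=O_*(\bar\rho\sqrt k),\qquad\frac{\mathrm d}{\mathrm dt}(v_t^{\rm T}\dot g_t)=\mathcal T[v_t,v_t,v_t]-2g_t^{\rm T}\dot g_t=O_*(\bar\rho\sqrt k),$$
with derivatives of $U$ evaluated at $x_t$.

We first bound $\Delta(x_0,x_h)$. We have
$$\Delta^\circ(x_0,x_h)=\int_0^hv_t^{\rm T}\{g_t-\tfrac12(g_0+g_h)\}\,\mathrm dt=\frac12\int_0^h\!\!\int_0^h\mathrm{sgn}(t-s)\,v_t^{\rm T}\dot g_s\,\mathrm ds\,\mathrm dt.$$
Taylor's formula gives $v_t=v_s-(t-s)g_s-\int_s^t(t-r)\dot g_r\,\mathrm dr$. With the bounds above, this yields
$$v_t^{\rm T}\dot g_s=v_0^{\rm T}\dot g_0-\tfrac12(t-s)^2|\dot g_0|^2+O_*(\bar\rho h\sqrt k+\bar\rho h^3k).$$
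The first two terms are symmetric in $(s,t)$, so they integrate to zero. Hence $\Delta^\circ(x_0,x_h)=O_*(\bar\rho h^3\sqrt k)$.

The other term of (S19) equals
$$\beta^2\left\{\int_0^h(g_t^{\rm T}\dot g_t-\omega\,g_t^{\rm T}v_t)\,\mathrm dt+\omega\,\Delta^\circ(x_0,x_h)\right\},$$
which obeys the same bound.

It remains to replace $x_h$ by $x^*$. By (S22) with $F=2\sqrt k$, we have $x^*-x_h=O_*(h^3\sqrt k)$. At $y=x_h$, the expression in the first braces of (S20) is
$$\int_0^h\{\dot g_s-\dot g_h+\nabla^2U(x_h)(v_h-v_s)\}\,\mathrm ds=O_*(\bar\rho h^2\sqrt k).$$
Along the segment from $x_h$ to $x^*$, it changes by at most $(2+\rho|x_h-x_0|)|x^*-x_h|$, which obeys the same bound. So does the remainder in (S20). Therefore
$$\Delta(x_0,x^*)-\Delta(x_0,x_h)=O_*(\bar\rho h^5k)=O_*(\bar\rho h^3\sqrt k).\qquad∎$$

### III.3 Proof of Theorem 3, part 1

We use only $-\kappa^{-1}I\le\nabla^2U\le I$, condition (9), and $C_\pi\le\kappa$. The last bound holds in $\mathcal U(\kappa,\rho)$ by the Brascamp–Lieb inequality.

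Let $L=C_2\log(\kappa kM/\eta)$ and $\delta=e^{-L}$. Let $L_1=CL^C\ge4$ be large enough to absorb the constants and powers of $L$ in Lemma 3. Choose the step size as follows.

- If $1+\rho\le\sqrt{\kappa k}$, take $\epsilon^{-2}=(1+\rho)\sqrt{\kappa k}\,L_1$. By part 2 of Lemma 3, (A1) holds with $p=\epsilon/\sqrt\kappa$.
- Otherwise take $\epsilon^{-2}=2\sqrt k\,L_1$. By part 1 of Lemma 3 with $F=2\sqrt k$, (A1) holds with $p=1/2$.

In both cases $a\le\epsilon^2\le1/(4\sqrt k)$ and $a/\kappa\le p^2$. So (A2) and the conditions on $T$ in (A4) hold. Lemma 2 gives (A3) with $\tau=C\kappa/\epsilon^2$.

Since $\tau\lesssim\kappa^2kL_1$, a large universal $C_2$ ensures $\delta\le\eta^2/(CM\tau^2)$. In both cases $\sqrt\tau+p\tau\lesssim n^*L_1$, and (5) completes the proof.

If $\|\nabla^2U-\omega I\|_F\le F$, the second choice works with $1+F$ in place of $\sqrt k$, including in $L$. This gives the dimension-free bound stated after Theorem 3. ∎

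### III.4 Proof of Theorem 3, part 2

Take
$$U(x)=\frac{x_1^2}{2\kappa}+\sum_{i=2}^kU_1(x_i),$$
where subscripts on $x$ now denote coordinates. Apply Corollary 1 to the first coordinate, so that $\tau_0=\kappa/\epsilon^2$. The log ratio is a sum $\sum_i\Delta_i$ of independent terms.

We will choose $U_1$ so that (8) holds with
$$p\asymp\min\{1,(1+\rho)\epsilon\}\,\epsilon^2\sqrt k. \tag{S23}$$
Then $p^2\tau_0\lesssim\kappa k$, and Corollary 1 gives
$$t_{\rm mix}\log^2(\kappa k)\gtrsim\frac{\sqrt\kappa}\epsilon+\min\{1,(1+\rho)\epsilon\}\,\kappa\sqrt k\ge n^*.$$
The last step is immediate if the minimum equals 1, and otherwise follows from the inequality of arithmetic and geometric means.

Put $b=\min(1,\rho\epsilon)$, and let $C_0$ be a large universal constant.

**Case $b\le C_0\epsilon$.** Choose $\lambda\in\{1/2,1\}$ with $|\lambda-\omega|\ge1/4$, and let $U_1(x)=\lambda x^2/2$. With $\xi_i=x_i^*-x_i$, (S19) gives
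$$\Delta_i=\tfrac12\beta^2\lambda(\lambda-\omega)\,\xi_i(2x_i+\xi_i),\qquad i\ge2.$$
The $\xi_i$ are independent $\mathcal N(0,\epsilon^2+a^2\lambda)$. Given them, the $x_i$ are independent normal with variance $\epsilon^2/\{\lambda(\epsilon^2+a^2\lambda)\}\ge1/2$.

Thus $\sum_{i\ge2}\Delta_i$ is conditionally normal, with standard deviation at least $\epsilon^2(\sum_{i\ge2}\xi_i^2)^{1/2}/C$. For $k\ge3$, we have $\mathbb E(\sum_{i\ge2}\xi_i^2)^{-1/2}\lesssim1/(\epsilon\sqrt k)$. So $\Delta$ has a density bounded by $C/(\epsilon^3\sqrt k)$. This gives (S23), because the minimum there is at most $b+\epsilon\lesssim\epsilon$.

**Case $b>C_0\epsilon$.** As in the lower bound for MALA of Wu, Schmidler and Chen (2022), we add an oscillation at the scale of one step:
$$U_1(x)=\tfrac38x^2+\tfrac14b\epsilon^2\cos(x/\epsilon).$$
Then $1/2\le U_1''\le1$ and $|U_1'''|\le\rho$, so $U\in\mathcal U(\kappa,\rho)$.

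For $|x|\le1$, let $I_x\subset[x+6\epsilon,x+15\epsilon]$ be the leftmost interval of length $2\epsilon$ centered at a multiple of $2\pi\epsilon$. For $y\in I_x$, we have $\cos(y/\epsilon)\ge1/2$. Hence (S20) gives, for large $C_0$,
$$\partial_y\Delta_i(x,y)=\frac{b\epsilon}8\left\{\sin\frac x\epsilon-\sin\frac y\epsilon+\frac{y-x}\epsilon\cos\frac y\epsilon\right\}+O(\epsilon^2)\ge\frac{b\epsilon}{16}.$$

The events $E_i=\{|x_i|\le1,\ x_i^*\in I_{x_i}\}$, $i\ge2$, are independent and have probability at least $1/C$. The proposal density is at most $1/\epsilon$. Hence, given $E_i$, the variable $\Delta_i$ has a density bounded by $C/(b\epsilon^2)$. By a binomial tail bound, at least $k/C$ of these events occur, except with probability $e^{-k/C}$.

A sum of $j$ independent variables with densities bounded by $D$ has a density bounded by $CD/\sqrt j$ (Rudelson and Vershynin, 2015). Conditioning on which events occur therefore gives
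$$\mathbb P(|\Delta|\le t)\le\frac{Ct}{b\epsilon^2\sqrt k}+e^{-k/C}.$$
If $k\ge C\log\kappa$ with a sufficiently large constant, the last term is at most $1/(1+p^2\tau_0)$. This gives (8) with (S23), and proves part 2.

The other two lower bounds stated after Theorem 3 follow from the calculation in the first case. For $\omega=0$ and $\pi=\mathcal N(0,I)$, it gives $p\asymp\epsilon^3\sqrt k$ and $\tau_0=\epsilon^{-2}$. For $T(x)=x$ and $U_1(x)=x^2/2$, we have $\Delta_i=\xi_i(2x_i+\xi_i)/2$, and it gives $p\asymp\epsilon\sqrt k$ and $\tau_0=\kappa/\epsilon^2$. Corollary 1 applies in both cases. ∎
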